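\documentclass[11pt]{article}
\usepackage{times,fullpage,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\pb}{\bar p}
\newcommand{\Ph}{\widehat P}
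\newcommand{\rh}{\widehat\rho}
\newcommand{\mh}{\widehat\mu}
\newcommand{\Vh}{\widehat V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Complexity of Minimax Regret Optimization\\ beyond Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax Regret Optimization (MRO) seeks one model whose excess risk is small on every test
distribution in a given family. Existing general guarantees need either uniform convergence over
the model class or a small number of test distributions. We determine what is possible when both
fail. For the standard families, given by a bound $B$ on the density ratio or by a Cressie--Read
divergence, we show that \emph{every} problem that is learnable without distribution shift is
learnable in the minimax regret sense. For bounded ratios, a learner that needs $m$ samples yields
a robust learner that needs $\widetilde O(Bm/\epsilon^2)$, and this product is unavoidable. In
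particular, the sample complexity for convex Lipschitz losses in dimension $d$ is
$\widetilde\Theta(B\min\{d,\epsilon^{-2}\}/\epsilon^2)$. The optimal dimension-free rate is thus
$(B/n)^{1/4}$ for worst-case regret, against $(B/n)^{1/2}$ for worst-case risk. We also determine
the oracle complexity of these convex problems. One call to empirical risk minimization (ERM)
approximates the minimax regret within a factor $B$, and every smaller factor takes
$\exp(\widetilde\Theta(\epsilon^{-2}))$ calls to ERM or gradient oracles.
\end{abstract}

\section{Introduction}

A model trained on data from a distribution $P_0$ is often used on a population that weights the
same examples differently. If the weights $w$ are only known to lie in a class $\cW$, the usual
remedy is Distributionally Robust Optimization (DRO), which minimizes the largest of the risks
$R_w(f)=\E_{P_0}[w(z)\ell_f(z)]$ over models $f\in\cF$. \citet{AZ22} observed that this criterion
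is dominated by the noisiest test distribution. They proposed to minimize instead
\begin{equation}
\reg(f)=\sup_{w\in\cW}\reg_w(f),\qquad\text{where}\quad
\reg_w(f)=R_w(f)-\inf_{f'\in\cF}R_w(f'),
\label{eq:regret}
\end{equation}
and called this Minimax Regret Optimization (MRO). They bounded the error of the empirical
minimizer of~\eqref{eq:regret} using $\ln|\cW|$ and the covering numbers of $\cF$, and gave an
algorithm whose running time is linear in $|\cW|$. They left open how the statistical and
computational costs scale with the weight class.

These questions are hardest when $\cF$ and $\cW$ are both large. If $\cF$ has small covering
numbers, a union bound over pairs of models handles an entire divergence ball $\cW$. If $\cW$ is
small, one can learn each baseline $\inf_{f'}R_w(f')$ separately, by any method. Neither argument
covers a high-dimensional convex loss under all shifts of bounded density ratio. Uniform
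convergence fails there, and there are infinitely many baselines. Since stochastic gradient
methods solve both ordinary learning and DRO for such problems with no dependence on the
dimension, we are led to ask:
\begin{center}
\emph{Does learnability without shift imply learnability of the minimax regret, and at what cost?}
\end{center}

\paragraph{Our contributions.} We answer this question for bounded density ratios and for
Cressie--Read balls, the two infinite weight classes singled out by \citet{AZ22}. Here we describe
the results for the class of all weights bounded by $B\ge4$. Let $\reg_\star$ be the optimal value
of~\eqref{eq:regret}.

\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{Learnability suffices.} From any learner with excess risk $\epsilon$ after $m$ samples,
we build a randomized model with regret $\reg_\star+O(\epsilon)$ from
$\widetilde O(Bm/\epsilon^2)$ samples (Theorem~\ref{thm:upper}). The loss only needs to be bounded.
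For convex losses, no randomization is needed.

\item \emph{The two costs multiply.} One might hope for $Bm+B/\epsilon^2$ samples, but the product
is necessary (Theorem~\ref{thm:lower}). For convex Lipschitz losses in dimension $d$, the sample
complexity of MRO is
\[
\widetilde\Theta\Big(\frac{B}{\epsilon^2}\,\min\Big\{d,\frac1{\epsilon^2}\Big\}\Big),
\]
whereas that of DRO is $\widetilde O(B/\epsilon^2)$. In high dimension, regret is therefore
polynomially harder to optimize than risk.

\item \emph{No oracle-efficient method improves on ERM.} The unweighted risk minimizer has regret
at most $B\cdot\reg_\star$. For every fixed $\alpha<B$, reaching $\alpha\cdot\reg_\star+\epsilon$
takes $\exp(\Omega(\epsilon^{-2}))$ calls to weighted ERM or gradient oracles
(Theorem~\ref{thm:oracle}). Our estimator reaches $\alpha=1$ with
$\exp(\widetilde O(\epsilon^{-2}))$ calls. For finite weight classes the lower bound reads
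$|\cW|^{\Omega(1)}$. In the oracle model of \citet{AZ22}, this answers their question about large
discrete classes in the negative.
\end{enumerate}

\subsection{Related Work}

The closest work is that of \citet{AZ22}. \citet{ZBTYH24} give dimension-free stochastic
approximation methods for the same objective with finitely many distributions, running one learner
for each. \citet{HSJ26} show that competing with the optimal error of each distribution has an
extra cost in multi-distribution classification. That cost grows with the number of data sources,
while we have a single source. Regret over Wasserstein balls is studied by \citet{FB25} and, for
linear regression, by \citet{NK26}. We know of no earlier dimension-free guarantee for regret over
a divergence ball with general convex losses.

For DRO, \citet{DN21} find the rates for Cressie--Read balls under covering number assumptions, and
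\citet{ARW26} treat VC classes. \citet{LCDS20} show that $\widetilde O(B/\epsilon^2)$ stochastic
gradients suffice for convex Lipschitz losses and weights bounded by $B$, in any dimension.

\citet{SSSS10} showed that convex problems are learnable without uniform convergence. The penalty
term in our statistical lower bound is the function that \citet{F16} used to make ERM overfit. His
instance is easy for other algorithms, and our task is to make it hard for all of them. The
minimax argument in Lemma~\ref{lem:dom} comes from sample compression \citep{MY16,DMY16}, and
\citet{HKLM22} also run a learner many times on one dataset to obtain a finite list. The proof of
Lemma~\ref{lem:dev} combines the representation of \citet{K01} with Maurey's sampling method at
many scales, in the manner of \citet{RV08}.

In operations research, minimax regret linear programming is NP-hard \citep{AL05}, and optimizing
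for the midpoint of an interval uncertainty set gives a $2$-approximation \citep{KZ06}.
Proposition~\ref{prop:erm} is a version of that argument. \citet{ACK24} study a related loss of a
factor $B$ by ERM in misspecified regression. Our oracle lower bound hides a spike behind a small
convex body, a standard device in the oracle complexity of radii \citep{BGKKLS01}.

\section{Setting}
\label{sec:setting}

Let $\cF$ be any set of models, each with a loss function $\ell_f:\cZ\to[0,1]$. The learner sees
independent samples $z_1,\dots,z_n$ from an unknown $P_0$, with empirical distribution $\Ph$. As in
the algorithm of \citet{AZ22}, it may output a distribution $\mu\in\Delta(\cF)$, whose loss is
$\ell_\mu=\E_{f\sim\mu}\ell_f$. We accordingly use the stronger benchmark
$\reg_\star=\inf_{\mu\in\Delta(\cF)}\reg(\mu)$. The usual measurability conditions are assumed
throughout.

\paragraph{Weight classes.} Fix $B\ge1$ and $k\in(1,\infty]$. Let $p\in[1,\infty)$ satisfy
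$1/p+1/k=1$, and put $\pb=\max\{2,p\}$. For a distribution $P$, define
\[
\cW(P)=\big\{w\ge0:\ \E_Pw=1,\ \|w\|_{L_k(P)}\le B^{1/p}\big\}.
\]
We take $\cW=\cW(P_0)$ in~\eqref{eq:regret}. The notation $\widetilde O$, $\widetilde\Theta$ hides
constants and powers of logarithms, which may depend on $k$.

\begin{example}[Bounded density ratios]
For $k=\infty$ we have $p=1$, and $\cW$ consists of all densities bounded by $B$. The test
distributions include every subpopulation of mass at least $1/B$.
\end{example}

\begin{example}[Cressie--Read balls]
For $k<\infty$ the constraint is $\E w^k\le B^{k-1}$, which gives the balls of \citet{DN21}. The
case $k=2$ is the $\chi^2$ ball of radius $B-1$.
\end{example}

\paragraph{A reformulation through robust means.} For a bounded function $X$, let
$\rho_P(X)=\sup_{w\in\cW(P)}\E_P[wX]$. We abbreviate $\rho=\rho_{P_0}$ and $\rh=\rho_{\Ph}$.
Exchanging two suprema gives
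\[
\reg(\mu)=\sup_{f\in\cF}\rho(\ell_\mu-\ell_f).
\]
We use three elementary facts.
\begin{enumerate}[label=(R\arabic*),leftmargin=*,itemsep=0pt]
\item $\rho_P$ is monotone, convex and positively homogeneous, and $\rho_P(X+c)=\rho_P(X)+c$.
\item $\rho_P(X)\le B^{1/p}\|X\|_{L_p(P)}$, and $\rho_P(X)\ge\E_P[X\mid A]$ whenever $P(A)\ge1/B$.
\item $\rho_P(X)$ depends only on the law of $X$, and $\rho_P(\E[X\mid Y])\le\rho_P(X)$.
\end{enumerate}
Fact (R2) follows from H\"older's inequality and from the choice $w=\one_A/P(A)$. Fact (R3) holds
because $\cW(P)$ is closed under conditional expectation.

\paragraph{Learnability assumption.} We replace capacity conditions on $\cF$ by learnability in the
sense of \citet{SSSS10}.

\begin{assumption}[Learning without shift]
\label{ass:learn}
There is a rule $\cA:\cZ^m\to\Delta(\cF)$, with $m\ge1$, such that every finitely supported
distribution $Q$ satisfies
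$\E_{S\sim Q^m}\E_Q[\ell_{\cA(S)}]\le\inf_{f\in\cF}\E_Q[\ell_f]+\epsilon_m$.
\end{assumption}

\begin{definition}[Convex problem]
In a \emph{convex problem of dimension $d$}, the set $\cF\subset\R^d$ is compact and convex with
Euclidean diameter at most $1$, and $f\mapsto\ell_f(z)$ is convex and $1$-Lipschitz for every $z$.
\end{definition}

Subtracting $\min_f\ell_f(z)$ puts the losses of a convex problem in $[0,1]$ and changes no regret.
Averaged projected stochastic gradient descent satisfies Assumption~\ref{ass:learn} with
$\epsilon_m=1/\sqrt m$ in every dimension \citep{NY83}. Randomization does not help in a convex
problem, because the mean of $\mu$ has loss at most $\ell_\mu$ at every point.

\section{Regret Bounds for Learnable Problems}
\label{sec:upper}

Our estimator first runs $\cA$ on every $m$-tuple of training examples, which produces the list
\[
\cL=\big\{\cA(z_{i_1},\dots,z_{i_m}):\ i_1,\dots,i_m\in[n]\big\}.
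\]
It then solves the empirical MRO problem with both the model and its competitor restricted to
mixtures of this list:
\begin{equation}
\mh\in\operatorname*{argmin}_{\mu\in\conv(\cL)}\Vh(\mu),\qquad
\Vh(\mu)=\max_{g\in\cL}\rh(\ell_\mu-\ell_g).
\label{eq:est}
\end{equation}

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ such that, under Assumption~\ref{ass:learn}, for every $P_0$ and
$n\ge3$, with probability at least $1-\delta$,
\[
\reg(\mh)\le\reg_\star+3\epsilon_m
+C\ln^3(n)\left(\frac{B\,(m+\ln(1/\delta))}{n}\right)^{1/\pb}.
\]
\end{theorem}

Thus the minimax regret can be approached, uniformly over $P_0$, whenever $\epsilon_m\to0$.

\begin{corollary}
\label{cor:convex}
For every convex problem of dimension $d$,
$\widetilde O\big(B\min\{d,\epsilon^{-2}\}\,\epsilon^{-\pb}\big)$ samples suffice to find
$f\in\cF$ with $\reg(f)\le\reg_\star+\epsilon$, with probability at least $2/3$.
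\end{corollary}

\paragraph{Comparison with empirical MRO.} Minimizing the empirical regret over all of $\cF$ has no
such guarantee. In the convex problem of \citet{F16}, normalized so that the origin has zero loss
everywhere, we have $\reg_\star=0$. Unless $n=\Omega(d)$, some model of constant risk is likely to
have zero loss on the whole sample. That model has zero empirical regret under every weight.

\medskip
The proof of Theorem~\ref{thm:upper} rests on two lemmas. The list need not approximate $\cF$ in
any metric, but the first lemma shows that its mixtures dominate $\cF$ on the sample.

\begin{lemma}
\label{lem:dom}
Under Assumption~\ref{ass:learn}, for every $\mu\in\Delta(\cF)$ there is $\bar\mu\in\conv(\cL)$
with $\ell_{\bar\mu}(z_i)\le\ell_\mu(z_i)+\epsilon_m$ for all $i\in[n]$.
\end{lemma}

The second lemma shows that passing to mixtures costs only logarithmic factors.

\begin{lemma}
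\label{lem:dev}
Let $n\ge3$ and $m\ge0$. Let $h_1,\dots,h_M:\cZ\to[-1,1]$ be random functions, each determined by
the samples in a fixed set of at most $m$ indices. With probability at least $1-\delta$, every
$X\in\conv\{h_1,\dots,h_M\}$ satisfies
\[
|\rho(X)-\rh(X)|\le C\ln^{5/2}(n)\left(\frac{B\,(m+\ln(2Mn/\delta))}{n}\right)^{1/\pb},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}[Sketch of the proof of Theorem~\ref{thm:upper}]
In $\rh(\ell_\mu-\ell_f)$, the learner who picks $\mu$ and the adversary who picks $f$ both prefer
a model with smaller losses. By Lemma~\ref{lem:dom}, restricting either of them to the list costs
at most $\epsilon_m$. Lemma~\ref{lem:dev} then transfers the restricted game to the population. One
difficulty remains: the best competitor of $\mh$ in the population depends on the data and need not
be in the list. We replace it by a member of a second list, built from a ghost sample. The details
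are in Appendix~\ref{app:upper}.
\end{proof}

\section{Matching Lower Bounds for Convex, Lipschitz Losses}
\label{sec:lower}

Theorem~\ref{thm:upper} multiplies the cost $m$ of ordinary learning by the cost $B\epsilon^{-\pb}$
of estimating one robust mean. The next result shows that no algorithm avoids this.

\begin{theorem}
\label{thm:lower}
For each $k\in(1,\infty]$ there is $c>0$ with the following property. For all $B\ge4$, $d\ge1/c$
and $\epsilon\le c$, there is a convex problem of dimension $d$ such that every algorithm using
\[
n\le c\,B\min\{d,\epsilon^{-2}\}\,\epsilon^{-\pb}
\]
samples has, for some $P_0$, regret larger than $\reg_\star+\epsilon$ with probability at least
$1/2$. Moreover, this $P_0$ satisfies $\reg_\star\le\epsilon/c$.
\end{theorem}

Together with Corollary~\ref{cor:convex}, this determines the sample complexity in $B$, $d$ and
$\epsilon$ up to logarithms. The optimal dimension-free rate is
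\[
\widetilde\Theta\big((B/n)^{1/4}\big)\quad\text{for }2\le k\le\infty,\qquad\qquad
\widetilde\Theta\big((B/n)^{1/(2+p)}\big)\quad\text{for }1<k<2.
\]

\paragraph{Comparison with DRO.} For bounded density ratios, DRO on convex problems needs only
$\widetilde O(B/\epsilon^2)$ samples \citep{LCDS20}, while MRO needs $\Omega(B/\epsilon^4)$ in high
dimension. \citet{AZ22} found the opposite ordering for the squared loss over classes with small
covering numbers, where a small $\reg_\star$ gives MRO a fast rate. Our lower bound holds even
though $\reg_\star=O(\epsilon)$.

\paragraph{Dependence on the complexity of $\cW$.} The maximization over a divergence ball has a
closed form, and so no analogue of $\ln|\cW|$ appears in bounds that pay for a cover of $\cF$.
Theorem~\ref{thm:lower} shows that the ball still has a cost. For bounded ratios in high dimension,
the sample complexity is that of the formula $B\ln|\cW|/\epsilon^2$ with
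$\ln|\cW|\approx\epsilon^{-2}$.

\paragraph{Other learning rates.} If the diameter and the Lipschitz constant are measured in the
$\ell_r$ norm, with $2\le r<\infty$, mirror descent has $\epsilon_m=O(m^{-1/r})$ \citep{NY83}. Our
construction then requires $\Omega(B\epsilon^{-r}\epsilon^{-\pb})$ samples in high dimension (see
the end of Appendix~\ref{app:lower}). Hence Theorem~\ref{thm:upper} is tight up to logarithms for
each of these rates.

\begin{proof}[Sketch of the proof of Theorem~\ref{thm:lower}]
Take $k=\infty$, $\gamma\approx\epsilon$ and $d\approx\gamma^{-2}$, and fix $e^{\Omega(d)}$ nearly
orthogonal models $v$. Each $v$ has its own subpopulation, on which it beats the origin by
$\gamma$. Outside that subpopulation it pays a constant penalty. One model $v^\star$ has a
subpopulation of mass exactly $1/B$, and all others have mass $(1-4\gamma)/B$. A test distribution
can avoid the penalty of $v^\star$ entirely, but must put mass $\Omega(\gamma)$ on the penalty of
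any other $v$. So $v^\star$ is the most dangerous competitor, and every nearly optimal model must
lean towards it. Finding $v^\star$ means finding one slightly biased coin among $e^{\Omega(d)}$,
which takes $\Omega(Bd/\gamma^2)$ samples.
\end{proof}

\section{Algorithmic considerations}
\label{sec:algo}

For a convex problem, the estimator~\eqref{eq:est} runs gradient descent $n^m$ times with
$m=O(\epsilon^{-2})$. We now show that an exponential cost is necessary, even when $P_0$ is a known
distribution on a finite dataset.

\begin{definition}[Oracles]
Given nonnegative weights $\omega_i$, the \emph{ERM oracle} returns a minimizer of
$\sum_i\omega_i\ell_f(z_i)$ over $\cF$. Given $f$, the \emph{gradient oracle} returns the value and
a subgradient at $f$ of the loss on every example. An algorithm accesses the losses only through
these oracles, and must succeed whichever valid answers they give.
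\end{definition}

A single ERM call with equal weights already gives an approximation.

\begin{proposition}
\label{prop:erm}
Let $k=\infty$ and $B\ge2$. If $f$ has excess risk at most $\epsilon$ under $P_0$, then
$\reg(f)\le B\,\reg_\star+B\epsilon$.
\end{proposition}

\begin{theorem}
\label{thm:oracle}
Fix $k\in(1,\infty]$, $B>1$ and $\alpha\ge1$, with $\alpha<B$ if $k=\infty$. There is $c>0$ such
that the following holds for all $\epsilon\le c$. A randomized algorithm that achieves regret at
most $\alpha\,\reg_\star+\epsilon$ with probability $2/3$ on every convex problem makes at least
$\exp(c/\epsilon^2)$ oracle calls in the worst case. This holds even if $\cF$ is a ball and $P_0$
is uniform on $O(\epsilon^{-2})$ known points.

For $k=\infty$ and integer $B$, the same holds with $\cW$ replaced by an explicit finite subclass
with $\ln|\cW|=\Theta(\epsilon^{-2})$. The number of calls is then $|\cW|^{\Omega(1)}$.
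\end{theorem}

Our estimator achieves $\alpha=1$ with $\exp(O(\epsilon^{-2}\ln(B/\epsilon)))$ gradient calls, so
the exponent is tight up to a logarithm. For bounded ratios with $B\ge2$, there is therefore a
sharp threshold. The factor $B$ costs one call, and any smaller factor costs essentially as much as
the factor $1$. For Cressie--Read balls, every constant factor has exponential cost. Linear
functions are easy to maximize over the finite subclass, so the difficulty does not come from
searching $\cW$ for a given pair of models.

\section{Conclusion}

Under bounded or Cressie--Read shifts, the minimax regret can be learned whenever the underlying
problem can be learned at all. For high-dimensional convex losses and bounded ratios, replacing
risk by regret raises the sample complexity from $\epsilon^{-2}$ to $\epsilon^{-4}$, and the oracle
complexity from polynomial to exponential.

We have not optimized the logarithmic factors, and Theorem~\ref{thm:lower} does not cover $B$ close
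to $1$. It would also be useful to know the sample complexity for approximation factors between
$1$ and $B$, and which natural losses escape the oracle lower bound.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We derive the theorem and its corollary from the two lemmas, and then prove the lemmas.

By Lemma~\ref{lem:dom} applied to $\mu'$, and by (R1), all $\mu,\mu'\in\Delta(\cF)$ satisfy
\begin{equation}
\rh(\ell_\mu-\ell_{\mu'})\le\rh(\ell_\mu-\ell_{\bar\mu'})+\epsilon_m
\le\max_{g\in\cL}\rh(\ell_\mu-\ell_g)+\epsilon_m.
\label{eq:competitor}
\end{equation}
Let $S$ be the training sample. Let $S'$ be an independent copy, with list $\cL'$ and empirical
robust mean $\rh'$. Fix $\mu^\star$ with $\reg(\mu^\star)\le\reg_\star+1/n$. Choose $f_S\in\cF$,
depending only on $S$, with $\rho(\ell_{\mh}-\ell_{f_S})\ge\reg(\mh)-1/n$.

We apply Lemma~\ref{lem:dev} twice, each time with failure probability $\delta/2$:
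\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item to $S'$, conditionally on $S$, with the functions $\ell_{\mh}-\ell_{f_S}$ and
$\ell_{\mh}-\ell_{g'}$ for $g'\in\cL'$;
\item to $S$, conditionally on $S'$, with the functions $\ell_g-\ell_{g'}$ and
$\ell_{\mu^\star}-\ell_g$ for $g\in\cL$, $g'\in\cL'$.
\end{enumerate}
The convex hull in (ii) contains $\ell_{\mh}-\ell_{g'}$ for every $g'\in\cL'$. In both cases
$M\le2n^{2m}$, so the deviations are at most
$\eta=O\big(\ln^3(n)\,(B(m+\ln(1/\delta))/n)^{1/\pb}\big)$. With probability at least $1-\delta$,
\begin{align*}
\reg(\mh)-1/n
&\le\rh'(\ell_{\mh}-\ell_{f_S})+\eta&&\text{by (i)}\\
&\le\max_{g'\in\cL'}\rh'(\ell_{\mh}-\ell_{g'})+\epsilon_m+\eta
&&\text{by \eqref{eq:competitor} for $S'$}\\
&\le\max_{g'\in\cL'}\rh(\ell_{\mh}-\ell_{g'})+\epsilon_m+3\eta&&\text{by (i), then (ii)}\\
&\le\Vh(\mh)+2\epsilon_m+3\eta&&\text{by \eqref{eq:competitor}}\\
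&\le\Vh(\mu^\star)+3\epsilon_m+3\eta&&\text{by \eqref{eq:est} and Lemma~\ref{lem:dom} for $\mu^\star$}\\
&\le\max_{g\in\cL}\rho(\ell_{\mu^\star}-\ell_g)+3\epsilon_m+4\eta&&\text{by (ii).}
\end{align*}
The last maximum is at most $\reg(\mu^\star)$, because $R_w(g)\ge\inf_fR_w(f)$ for all
$g\in\Delta(\cF)$. The resulting inequality does not involve $S'$, so it holds with probability at
least $1-\delta$ over $S$. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}

Theorem~\ref{thm:upper} with $m=\lceil36/\epsilon^2\rceil$ shows that
$\widetilde O(B\epsilon^{-2-\pb})$ samples suffice. For the bound involving $d$, replace both $\cL$
and $\cL'$ by a fixed $\epsilon/6$-net of $\cF$ with at most $(18/\epsilon)^d$ points. The
conclusion of Lemma~\ref{lem:dom} then holds with $\epsilon/6$ in place of $\epsilon_m$, and
Lemma~\ref{lem:dev} applies with $m=0$ and $M\le2(18/\epsilon)^{2d}$. The argument above shows that
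$\widetilde O(Bd\epsilon^{-\pb})$ samples suffice. In both cases we output the mean of $\mh$. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}

Consider the finite zero-sum game in which the minimizer picks $I\in[n]^m$, the maximizer picks
$i\in[n]$, and the payoff is $\ell_{\cA(z_I)}(z_i)-\ell_\mu(z_i)$. Against a mixed strategy $Q$ of
the maximizer, drawing $I\sim Q^m$ gives expected payoff at most $\epsilon_m$, by
Assumption~\ref{ass:learn}. By the minimax theorem, one distribution over $I$ has expected payoff
at most $\epsilon_m$ against every $i$. Let $\bar\mu$ be the corresponding mixture of the
$\cA(z_I)$. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}

All implied constants in this proof are absolute. For a distribution $P$, let $X^*$ be the
nonincreasing function on $(0,1)$ that has the law of $X$ under $P$. For $a\in(0,1]$, the
conditional value at risk is
\begin{equation}
\cvar_a^P(X)=\frac1a\int_0^aX^*(u)\,du=\min_{t\in\R}\Big\{t+\frac1a\,\E_P(X-t)_+\Big\}.
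\label{eq:cvar}
\end{equation}
The minimum is attained at any $t$ with $P(X>t)\le a\le P(X\ge t)$ \citep{RU02}. Put
$\Lambda=\ln(n)\,(m+\ln(2Mn/\delta))\ge1$. In Steps 1--3 we show that, with probability at least
$1-\delta$,
\begin{equation}
\big|\cvar_a^{P_0}(X)-\cvar_a^{\Ph}(X)\big|=O\Big(\ln(n)\sqrt{\frac{\Lambda}{an}}\Big)
\quad\text{for all }a\in(0,1]\text{ and }X\in\conv\{h_1,\dots,h_M\}.
\label{eq:cvar-dev}
\end{equation}

\paragraph{Step 1: finitely many test functions.} Let $\cG$ consist of the $2M$ functions
$h_l\pm1$. They take values in $[-2,2]$, and $\conv(\cG)$ contains $X-t$ for all $t\in[-1,1]$. Let
$\gamma_j=2^{-j}$ and $r_j=\lceil32\cdot4^j\ln n\rceil$. Let $\cG_j$ be the set of averages of
$r_j$ members of $\cG$, with repetition allowed. For $1\le j\le\log_4n$, a \emph{test function of
level $j$} is a function of the form
\[
\one\{U>\gamma_j\}\qquad\text{or}\qquad
\mathrm{clip}\Big(\frac{(U-3\gamma_j)_+-(U'-3\gamma_{j-1})_+}{6\gamma_j}\Big),
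\qquad U\in\cG_j,\ U'\in\cG_{j-1},
\]
where $\mathrm{clip}$ is the projection onto $[-1,1]$.

There are at most $2(2M)^{2r_j}$ test functions of level $j$, and each is determined by at most
$2r_jm$ samples. Fix one, say $\phi$, and condition on those samples. They contribute at most
$4r_jm/n$ to $|\E_{\Ph}\phi-\E_{P_0}\phi|$, and Bernstein's inequality applies to the others. By a
union bound, with probability at least $1-\delta$, every test function $\phi$ of every level $j$
satisfies
\begin{equation}
|\E_{\Ph}\phi-\E_{P_0}\phi|
=O\Big(\sqrt{\E_{P_0}[\phi^2]\,\frac{4^j\Lambda}{n}}+\frac{4^j\Lambda}{n}\Big).
\label{eq:bern}
\end{equation}
Fix a sample for which this holds.

\paragraph{Step 2: approximation at every scale.} Fix $a$ and $X$. If $an<4\Lambda$, then
\eqref{eq:cvar-dev} is trivial. Otherwise let $J\ge1$ be the largest integer with
$4^J\Lambda\le an$. Then $J\le\log_4n$ and $\gamma_J\le2\sqrt{\Lambda/(an)}$.

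Let $(P_1,P_2)$ be $(P_0,\Ph)$ in either order. Choose $t\in[-1,1]$ with
$P_1(X>t)\le a\le P_1(X\ge t)$, and put $U=X-t\in\conv(\cG)$. For $0\le j\le J$, let $U_j$ be the
average of $r_j$ independent draws from $\cG$ according to the coefficients of $U$. At each $z$,
Hoeffding's inequality gives
\[
\Pr\big(|U_j(z)-U(z)|>\gamma_j\big)\le2e^{-r_j\gamma_j^2/8}\le2n^{-4}.
\]
Let $\Omega=\{z:|U_j(z)-U(z)|\le\gamma_j\text{ for all }0\le j\le J\}$. The expectation of
$P_0(\Omega^c)+\Ph(\Omega^c)$ is at most $4(J+1)n^{-4}<1/n$. We can therefore fix $U_j\in\cG_j$ so
that $\Omega$ contains every sample and $P_0(\Omega^c)\le1/n\le a$.

\paragraph{Step 3: chaining on a set of small measure.} Let $A=\{U_J>\gamma_J\}$. Within $\Omega$
we have $\{U>2\gamma_J\}\subseteq A\subseteq\{U>0\}$, and so $P_1(A)\le2a$. It follows that
$P_0(A)=O(a)$. This is immediate if $P_1=P_0$. If $P_1=\Ph$, then~\eqref{eq:bern} gives
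$P_0(A)\le2a+O(\sqrt{aP_0(A)}+a)$, which implies it.

Put $Y_j=(U_j-3\gamma_j)_+$, so that $Y_0=0$. Within $\Omega$, each $Y_j$ vanishes outside $A$, and
\[
|Y_j-Y_{j-1}|\le6\gamma_j,\qquad(U-4\gamma_J)_+\le Y_J\le U_+.
\]
Let $\phi_j=\mathrm{clip}((Y_j-Y_{j-1})/(6\gamma_j))$ and $Y=\sum_{j=1}^J6\gamma_j\phi_j$. Then
$|Y|\le6$ everywhere and $Y=Y_J$ on $\Omega$. Each $\phi_j$ is a test function of level $j$, with
$\E_{P_0}\phi_j^2\le P_0(A)+P_0(\Omega^c)=O(a)$. Since $4^j\Lambda/n\le a$, the
bound~\eqref{eq:bern} gives
\[
|\E_{\Ph}Y-\E_{P_0}Y|\le\sum_{j=1}^JO\Big(\gamma_j\sqrt{a\,4^j\Lambda/n}\Big)
=O\big(J\sqrt{a\Lambda/n}\big).
\]
The set $\Omega^c$ contributes only $O(1/n)$ to any of these expectations. Hence
\[
\E_{P_2}(U-4\gamma_J)_+\le\E_{P_1}U_++O\big(J\sqrt{a\Lambda/n}\big).
\]
Using the threshold $t+4\gamma_J$ in~\eqref{eq:cvar} for $P_2$, we obtain
\[
\cvar_a^{P_2}(X)\le\cvar_a^{P_1}(X)+4\gamma_J+O\big(J\sqrt{\Lambda/(an)}\big).
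\]
This holds for both orders of $(P_1,P_2)$, which proves~\eqref{eq:cvar-dev}.

\paragraph{Step 4: from CVaR to the robust mean.} By (R3) and the rearrangement inequality,
$\rho_P(X)$ is the supremum of $\int_0^1wX^*$ over nonincreasing probability densities $w$ on
$(0,1)$ with $\|w\|_k\le B^{1/p}$. This set of densities does not depend on $P$. Each such $w$ is a
mixture $\int a^{-1}\one_{(0,a)}\,\nu(da)$ of uniform densities, for a probability measure $\nu$ on
$(0,1]$. Thus
\[
\int_0^1wX^*=\int\cvar_a^P(X)\,\nu(da),\qquad\nu((0,a])\le\int_0^aw\le(Ba)^{1/p}.
\]
By~\eqref{eq:cvar-dev}, the two CVaR values differ by at most $\min\{2,\sqrt{\xi/a}\}$, where
$1/n\le\xi=O(\ln^2(n)\Lambda/n)$. Put $\zeta=B\xi$. The lemma is trivial if $\zeta>1$. Otherwise,
\begin{align*}
|\rho(X)-\rh(X)|
&\le\sup_\nu\int_0^2\nu\{a:a\le\xi/u^2\}\,du
\le\int_0^2\min\big\{1,(\zeta/u^2)^{1/\pb}\big\}\,du\\
&\le\sqrt\zeta+\zeta^{1/\pb}\int_{\sqrt\zeta}^2u^{-2/\pb}\,du
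\le(2+\ln n)\,\zeta^{1/\pb}.
\end{align*}
Substituting $\zeta$ and using $\pb\ge2$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Implied constants in this appendix depend only on $k$. Let $\kappa=(1-(2/3)^{k-1})^{1/k}$ if $p>2$,
and $\kappa=1$ otherwise. Set
\[
\tau=\min\{6^{-\pb}/4,\ \kappa/128\},\qquad\gamma=36\epsilon/\tau,\qquad
D=\min\{d-1,\lfloor\gamma^{-2}\rfloor\}.
\]
By taking $c$ small, we may assume that $\gamma\le\tau/2$ and that $D$ exceeds any given constant.

\subsection{The construction}

Equip $\R^D$ with the inner product $\ip xy=D^{-1}\sum_ix_iy_i$ and its norm. By Hoeffding's
inequality and a union bound, there is $V\subset\{\pm1\}^D$ with
$|V|=\lfloor e^{\tau^2D/256}\rfloor$ and $|\ip v{v'}|\le\tau/8$ for distinct $v,v'\in V$. Let
$K=\conv(V\cup\{0\})$. Each $x\in K$ can be written as $\sum_v\lambda_vv$ with $\lambda_v\ge0$ and
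$\sum_v\lambda_v\le1$, and then
\begin{equation}
|\ip vx-\lambda_v|\le\tau/8\qquad\text{for all }v\in V.
\label{eq:coef}
\end{equation}
The models are the pairs $(x,u)\in\cF=K\times[-1,1]$. An example is a tuple $z=(i,s,b,T)$ with
$i\in[D]$, $s,b\in\{-1,0,1\}$ and $T\subseteq V$. The loss is
\[
\ell_{(x,u)}(z)=-\gamma sx_i-\tau bu+\max_{v\in T}\big(\ip vx-\tau\big)_+.
\]
We call the last term the \emph{penalty}, and take it to be zero if $T$ is empty. The loss is
convex. It is $3$-Lipschitz, because $\gamma|x_i|\le\gamma\sqrt D\|x\|\le\|x\|$, and $\cF$ has
diameter at most $3$. Shrinking $\cF$ by a factor $3$ and dividing the losses by $9$ gives a convex
problem of dimension $d$. It thus suffices to rule out the accuracy $9\epsilon=\tau\gamma/4$ for
the unscaled losses.

For each $v^\star\in V$ we define a training distribution $P_{v^\star}$. The index $i$ is uniform
and independent of $(s,b)$. Each of the events $s=1$ and $s=-1$ has probability $3/(2B)$. The rest
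depends on $p$.

\begin{itemize}[leftmargin=*]
\item \emph{Case $p\le2$.} We set $b=0$. Given $(i,s)$, every $v$ with $sv_i\ne1$ belongs to $T$.
The other $v$ are left out of $T$ independently, with probability $\frac23$ if $v=v^\star$ and
$\frac23(1-4\gamma)$ otherwise. Thus $\Pr(v^\star\notin T)=1/B$, and
$\Pr(v\notin T)=(1-4\gamma)/B$ for $v\ne v^\star$.

\item \emph{Case $p>2$.} Define $q$ by $\tau(2Bq)^{1/p}=\gamma/8$. Each of the events $b=1$ and
$b=-1$ has probability $q$ and is disjoint from $\{s\ne0\}$. This is possible because
$3/B+2q\le4/B\le1$. If $b=0$, then $T$ is empty. If $b\ne0$, then $v^\star$ is left out of $T$, and
every other $v$ is left out independently with probability $\beta=(\kappa/8)^p$.
\end{itemize}

Take $P_0=P_{v^\star}$ and define $\Psi(t)=\rho(ts+\tau b)$. The law of $(s,b)$ is invariant under
a sign change of either coordinate. Hence $\Psi$ is even, convex and $1$-Lipschitz, and so it is
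nondecreasing on $[0,\infty)$. By (R2),
\begin{equation}
\Psi(0)\le\gamma/8,\qquad\Psi(\gamma)\ge\gamma.
\label{eq:psi}
\end{equation}
For each $v\in V$, the pair $(sv_i,b)$ is independent of $i$ and has the law of $(s,b)$.

\subsection{Nearly optimal models are correlated with $v^\star$}

\begin{lemma}
\label{lem:any}
Every $(x,u)\in\cF$ satisfies $\reg(x,u)\ge\Psi\big(\gamma(1-\ip x{v^\star})\big)$.
\end{lemma}

\begin{proof}
Penalties are nonnegative, and the penalty at $v^\star$ is zero when $v^\star\notin T$.

For $p\le2$, use the competitor $(v^\star,0)$ and condition on $\{v^\star\notin T\}$, as (R2)
allows. Given this event, $i$ is uniform and $s=v_i^\star$. The regret is therefore at least
$\gamma(1-\ip x{v^\star})$. This suffices, because $b=0$ implies $\Psi(t)\le t$ for $t\ge0$.

For $p>2$, choose $e\in\{\pm1\}$ with $u+e\in[-1,1]$, and use the competitor $(v^\star,u+e)$. The
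difference of the losses is at least $\gamma\,sv_i^\star(1-v_i^\star x_i)+\tau eb$. The conditional
expectation of this expression given $(sv_i^\star,b)$ is
$\gamma(1-\ip x{v^\star})\,sv_i^\star+\tau eb$. Now apply (R1) and (R3).
\end{proof}

\begin{lemma}
\label{lem:other}
Every $v\in V\setminus\{v^\star\}$ satisfies
$\rho\big(\tau|b|-\tau\one\{v\in T\}\big)\le\Psi(\gamma)-(1+2\tau)\gamma$.
\end{lemma}

\begin{proof}
For $p\le2$, the left side equals $\tau(\rho(\one\{v\notin T\})-1)$. By (R2), this is at most
$\tau((1-4\gamma)^{1/p}-1)\le-2\tau\gamma$, and~\eqref{eq:psi} gives the claim.

For $p>2$, the left side equals $\tau\rho(\one\{b\ne0,\,v\notin T\})$. By (R2), this is at most
$\tau(2Bq\beta)^{1/p}=\kappa\gamma/64$. To bound the right side, let $\theta=\kappa(Bq)^{1/p}$ and
\[
w=\frac\theta q\,\one\{b=1\}+(1-\theta)\frac{2B}3\,\one\{s=1\}.
\]
Then $\E w=1$ and $\E w^k\le\kappa^kB^{k-1}+(2B/3)^{k-1}=B^{k-1}$, so $w\in\cW$. Since
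$\gamma\le\tau/2$ and $\theta\tau\ge\kappa\gamma/16$,
\[
\Psi(\gamma)\ge(1-\theta)\gamma+\theta\tau\ge\gamma+\kappa\gamma/32.
\]
The claim follows from $2\tau\le\kappa/64$.
\end{proof}

\begin{lemma}
\label{lem:opt}
$\reg(\tau v^\star,0)\le\Psi(\gamma)-\tau\gamma/2$.
\end{lemma}

\begin{proof}
The penalty at $\tau v^\star$ is always zero. For a competitor $(y,u)$ with $y=\sum_v\lambda_vv$,
we must therefore bound $\rho(X)$, where
\[
X=\gamma s(y_i-\tau v_i^\star)+\tau bu-\max_{v\in T}\big(\ip vy-\tau\big)_+.
\]
At least one of the following three cases applies.

\emph{(a) $\lambda_{v^\star}\ge\tau$.} Then $y-\tau v^\star=(1-\tau)y'$ with $y'\in K$, and
$X\le(1-\tau)\gamma sy'_i+\tau bu$. The robust mean of the right side is convex in $(y',u)$, so it
is largest at some $y'\in V\cup\{0\}$ and $u=\pm1$. By convexity of $\Psi$ and~\eqref{eq:psi},
\[
\rho(X)\le\Psi((1-\tau)\gamma)\le(1-\tau)\Psi(\gamma)+\tau\Psi(0)
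\le\Psi(\gamma)-\tfrac78\tau\gamma.
\]

\emph{(b) $\lambda_v\ge3\tau$ for some $v\ne v^\star$.} By~\eqref{eq:coef} we have
$\ip vy\ge2\tau$, so $X\le(1+\tau)\gamma+\tau|b|-\tau\one\{v\in T\}$. Lemma~\ref{lem:other} gives
$\rho(X)\le\Psi(\gamma)-\tau\gamma$.

\emph{(c) $\lambda_v<3\tau$ for all $v$.} By~\eqref{eq:coef} we have
$\|y\|^2=\sum_v\lambda_v\ip vy\le4\tau$. Using (R2) and $|y_i|\le1$,
\[
\rho(sy_i)\le\Big(\frac3D\sum_{j=1}^D|y_j|^p\Big)^{1/p}\le3\|y\|^{2/\pb}
\le3(4\tau)^{1/\pb}\le\frac12.
\]
Hence $\rho(X)\le\gamma/2+\tau\gamma+\gamma/8\le\Psi(\gamma)-\tau\gamma$.
\end{proof}

In particular, $\reg_\star\le\Psi(\gamma)\le9\gamma/8=O(\epsilon)$, as the theorem asserts.

\subsection{Finding $v^\star$ requires many samples}

By convexity, we may assume that the algorithm outputs a point $(x,u)\in\cF$. Suppose that
$\reg(x,u)\le\reg_\star+\tau\gamma/4$. Lemmas~\ref{lem:any} and~\ref{lem:opt} give
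\[
\Psi\big(\gamma(1-\ip x{v^\star})\big)\le\Psi(\gamma)-\tau\gamma/4.
\]
Since $\Psi$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, this forces
$\ip x{v^\star}\ge\tau/4$. By~\eqref{eq:coef}, at most $8/\tau$ members of $V$ have inner product
at least $\tau/4$ with any given $x\in K$.

Let $\bar P$ be defined like $P_{v^\star}$, but with $v^\star$ treated like every other member of
$V$. The two distributions differ only in the conditional probability of $\{v^\star\in T\}$, so
\[
\KL(P_{v^\star}\|\bar P)=
\begin{cases}
\frac3{2B}\,\KL\big(\mathrm{Ber}(\tfrac23)\,\|\,\mathrm{Ber}(\tfrac23(1-4\gamma))\big)
\le48\gamma^2/B&\text{if }p\le2,\\[3pt]
2q\ln(1/\beta)=(\gamma/8\tau)^p\ln(1/\beta)/B&\text{if }p>2.
\end{cases}
\]
In both cases the divergence is $O(\gamma^{\pb}/B)$.

Now draw $v^\star$ uniformly from $V$. If the data came from $\bar P$, the event
$\ip x{v^\star}\ge\tau/4$ would have probability at most $8/(\tau|V|)$. By the data processing
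inequality, as in Fano's lemma, its probability when the data come from $P_{v^\star}$ is at most
\[
\frac{O(n\gamma^{\pb}/B)+\ln2}{\ln(\tau|V|/8)}.
\]
The denominator is $\Omega(D)=\Omega(\min\{d,\epsilon^{-2}\})$. For small $c$, the ratio is thus at
most $1/2$ whenever $n\le cB\min\{d,\epsilon^{-2}\}\epsilon^{-\pb}$. Hence the algorithm fails with
probability at least $1/2$ for some $v^\star$. \qed

\paragraph{Other norms.} The condition $D\le\gamma^{-2}$ was used only to bound the Lipschitz
constant. For $\|x\|_r=(D^{-1}\sum_i|x_i|^r)^{1/r}$ we have $|x_i|\le D^{1/r}\|x\|_r$ and
$|\ip vx|\le\|x\|_r$. In the $\ell_r$ norm with $r\ge2$, the diameter and the Lipschitz constant
are therefore at most $3$ for $D=\lfloor\gamma^{-r}\rfloor$. The rest of the proof is unchanged and
gives the lower bound $\Omega(B\epsilon^{-r-\pb})$.

\section{Proofs for Section~\ref{sec:algo}}

\subsection{Proof of Proposition~\ref{prop:erm}}

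For $w\in\cW$, put $w'=(B-w)/(B-1)$. Then $\E w'=1$ and $0\le w'\le B/(B-1)\le B$, so $w'\in\cW$.
For any $\mu\in\Delta(\cF)$,
\[
R_w(f)-R_w(\mu)=B\,\E_{P_0}[\ell_f-\ell_\mu]+(B-1)\big(R_{w'}(\mu)-R_{w'}(f)\big)
\le B\epsilon+(B-1)\reg(\mu).
\]
Adding $\reg_w(\mu)\le\reg(\mu)$ gives $\reg_w(f)\le B\epsilon+B\,\reg(\mu)$. Take the supremum over
$w$ and the infimum over $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Constants in this proof depend on $k$, $B$ and $\alpha$. Let $N\ge2$ be an integer and
$\sigma=1/N$. Let $G$ be the robust mean of the indicator of an event of probability $\sigma$. We
fix $N$ so that $G>\alpha\sigma$. For $k=\infty$, any $N\ge B$ gives $G=B\sigma$. For $k<\infty$
and small $\sigma$, consider the weight that equals $2\alpha$ on the event and is constant
elsewhere. It has $\E w^k\le\sigma(2\alpha)^k+1\le B^{k-1}$, so $G\ge2\alpha\sigma$.

\paragraph{The instances.} Let $d$ be a multiple of $N$, let $\gamma=d^{-1/2}$, and let $P_0$ be
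uniform on $\cZ=[d]$. We regard vectors in $\R^d$ as functions on $\cZ$, and use the inner product
$\ip xy=d^{-1}\sum_ix_iy_i$. Let $\cF$ be the unit ball.

Split $[d]$ into blocks of size $N$. Let $A$ contain one uniformly random element of each block,
chosen independently. For a constant $\tau\in(0,1)$ fixed below, put
\[
y_A=\one_A-\sigma,\qquad K_0=\{x:\|x\|\le\tau,\ \max_i|x_i|\le1\},\qquad
K_A=\conv(K_0\cup\{y_A\})\subseteq\cF.
\]
The loss is
\[
\ell_x(i)=-\gamma x_i+\mathrm{dist}(x,K_A).
\]
It is convex and $2$-Lipschitz, and $\cF$ has diameter $2$. Rescaling gives a convex problem and
divides all regrets by $4$.

Let $\Pi_0$ and $\Pi_A$ be the projections onto $K_0$ and $K_A$. Since $\gamma|x_i|\le\|x\|$ for
every vector $x$, we have $\ell_{\Pi_Ax}\le\ell_x$ pointwise. Competitors may therefore be
restricted to $K_A$. For the same reason, any maximizer of $\ip\omega x$ over $K_A$ is a valid
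answer to the ERM query $\omega$.

\paragraph{Points of $K_0$ have large regret.} By (R2), every $x\in K_0$ satisfies
$\rho(x)\le\eta:=B^{1/p}\tau^{2/\pb}$. Also $\rho(y_A)=G-\sigma$. Hence, for $x\in K_0$,
\begin{equation}
\reg(x)\ge\gamma\rho(y_A-x)\ge\gamma(G-\sigma-\eta).
\label{eq:visible}
\end{equation}
Let $\lambda=1-\sigma/G$, so that $\lambda y_A\in K_A$. The convex function
$y\mapsto\rho(y-\lambda y_A)$ attains its maximum over $K_A$ at $y_A$ or in $K_0$. Using
$-y_A\le\sigma$, we get
\[
\reg_\star\le\reg(\lambda y_A)
\le\gamma\max\{(1-\lambda)(G-\sigma),\ \lambda\sigma+\eta\}
=\gamma\Big(\frac\sigma G(G-\sigma)+\eta\Big).
\]
Let $c_0=\frac12(G-\sigma)(1-\alpha\sigma/G)>0$, and fix $\tau$ so that $(1+\alpha)\eta\le c_0$.
Then
\begin{equation}
\reg(x)\ge\alpha\,\reg_\star+c_0\gamma\qquad\text{whenever }\Pi_Ax\in K_0.
\label{eq:gap}
\end{equation}

\paragraph{A fixed query rarely finds $y_A$.} Let $h(g)=\max_{x\in K_0}\ip gx$, and say that
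$g\in\R^d$ \emph{exposes} $A$ if $\ip g{y_A}>h(g)$. We claim that a fixed $g$ exposes $A$ with
probability at most $e^{-\tau^2d}$. The argument splits $g$ as in \citet{MS90}.

The set $K_0$ is the intersection of a cube and a ball centered at the origin, so $h$ is the
infimal convolution of their support functions. We can thus write $g=g'+g''$ with
$h(g)=d^{-1}\sum_i|g'_i|+\tau\|g''\|$. The entries of $y_A$ lie in $[-1,1]$, so exposure implies
$\ip{g''}{y_A}>\tau\|g''\|$. Now $d\ip{g''}{y_A}$ is a sum of independent centered terms, one for
each block. Their squared ranges add up to at most $2d\|g''\|^2$, and Hoeffding's inequality proves
the claim.

\paragraph{The oracles.} For each $\omega$, fix a maximizer $x(\omega)$ of $\ip\omega x$ over
$K_0$. The ERM oracle returns $x(\omega)$ unless $\omega$ exposes $A$, in which case it returns
$y_A$. The gradient oracle uses $(x-\Pi_Ax)/\|x-\Pi_Ax\|$ as the subgradient of the distance, or
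zero if $x\in K_A$.

If $g=x-\Pi_0x$ does not expose $A$, then $\ip gy\le h(g)=\ip g{\Pi_0x}$ for all $y\in K_A$, which
means that $\Pi_Ax=\Pi_0x$. So, in the absence of exposure, both oracles answer as they would for
the \emph{null problem}, in which $K_0$ replaces $K_A$.

Consider an algorithm that makes at most $H$ calls. By convexity, we may assume that it outputs a
point of $\cF$. Fix its random bits and run it on the null problem. Record $\omega$ for each ERM
query, and $x-\Pi_0x$ for each gradient query $x$ and for the output $x$. These at most $H+1$
vectors do not depend on $A$. With probability at least $1-(H+1)e^{-\tau^2d}$, none of them exposes
$A$. The run on the true problem is then identical, and its output satisfies~\eqref{eq:gap}.

Let $d$ be the largest multiple of $N$ with $c_0\gamma/4>\epsilon$, so that
$d=\Theta(\epsilon^{-2})$. Success with probability $2/3$ requires $H+1\ge\frac23e^{\tau^2d}$, which
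proves the first statement.

\paragraph{A finite weight class.} For $k=\infty$ and integer $B$, take $N=B$, so that $G=1$. Let
$\cW$ consist of the $B^{d/B}$ weights $B\one_{A'}$, where $A'$ has one element in each block. The
bound $\reg(x)\ge\gamma(G-\sigma-\eta)$ in~\eqref{eq:visible} is witnessed by $B\one_A\in\cW$.
Shrinking the weight class can only decrease $\reg_\star$. Hence~\eqref{eq:gap} and the rest of the
argument still apply. \qed

\end{document}
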